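# AN ANCHORED SLIDING METHOD WITH UNCOORDINATED BACKTRACKING FOR DECENTRALIZED CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of agents minimizing a sum of private composite convex functions subject to private nonlinear conic constraints. For this problem, Xu, Aybat and Gürbüzbalaban gave a backtracking method with an ergodic $\mathcal O(1/K)$ rate. It uses at least $K$ gradients per agent and $K$ network-wide maximizations, and it requires compact domains and known bounds on the multipliers. We propose a decentralized anchored sliding method with backtracking (D-ASB) that needs no network-wide operation, no compactness, no multiplier bound and no knowledge of Lipschitz constants. After $K$ rounds of communication between neighbors, its KKT residual is $\mathcal O(1/K)$ with an explicit constant, and $o(1/K)$ on every fixed instance. The same rates hold for suboptimality, infeasibility and consensus violation, and the reported points converge. Over these rounds each agent evaluates its smooth functions and their derivatives only $\mathcal O(\sqrt K)$ times. An $\epsilon$-KKT point therefore costs $\mathcal O(1/\epsilon)$ rounds and $\mathcal O(1/\sqrt\epsilon)$ oracle calls, and both orders are optimal among zero-respecting methods. A variant covers data that are only locally smooth.

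## 1. Introduction

In sensor networks, power systems and distributed learning, data and operating constraints belong to individual agents and cannot be pooled. The agents $\mathcal N=\{1,\dots,N\}$ must then use local computation and messages between neighbors to solve

$$\varphi^*\triangleq\min_{x\in\mathbb R^n}\ \sum_{i\in\mathcal N}\varphi_i(x),\quad \varphi_i\triangleq\phi_i+f_i,\qquad\text{s.t.}\quad -g_i(x)\in\mathcal K_i,\quad i\in\mathcal N. \tag{1.1}$$

Here $\phi_i$ is closed and convex, $f_i$ is smooth and convex, $\mathcal K_i\subseteq\mathbb R^{m_i}$ is a closed convex cone, and $g_i$ is smooth and $\mathcal K_i$-convex. Step sizes are hard to choose, because the curvature of the Lagrangian varies across agents and depends on unknown multipliers.

The closest work is that of Xu, Aybat and Gürbüzbalaban [1], whose method D-APDB decentralizes the backtracking scheme of [2]. Their main result [1, Theorem 2.6] gives convergence of the iterates and ergodic $\mathcal O(1/K)$ bounds on suboptimality and multiplier-weighted infeasibility. Every iteration uses a new gradient, a new Jacobian and a max-consensus over the whole network. The domains must be compact, and an agent with a nonlinear constraint must know a bound on its optimal multiplier. Chen, Kuruzov and Scutari [3, 4] have since given adaptive methods that coordinate step sizes through neighbors only. The method of [3] allows locally smooth losses and private nonsmooth terms. These methods do not treat functional constraints, and they evaluate a gradient in every iteration.

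Gradient evaluations can be saved by *sliding* [5]. With known constants and no functional constraints, Lan, Ouyang and Zhou [6] obtain $\mathcal O(1/\sqrt\epsilon)$ gradients and $\mathcal O(1/\epsilon)$ rounds. For centralized problems with functional constraints, Zhang and Lan [7] obtain $\mathcal O(1/\sqrt\epsilon)$ oracle calls and $\mathcal O(1/\epsilon)$ matrix–vector products. Their adaptive version assumes a bounded domain and loses a logarithm in the second count. A centralized parameter-free sliding method for composite objectives appears in [8]. These results bound objective error and constraint violation rather than the KKT residual.

For the KKT residual, centralized methods that need no Lipschitz constants achieve $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ gradients for conic constraints [9], and $\mathcal O(\epsilon^{-1})$ for linear equations over a compact domain [10]. An $o(1/K)$ residual with $K$ operator evaluations is known for monotone equations with a given Lipschitz constant [11]. Recursive, or accumulative, regularization [12, 13, 14] converts a reduction in distance into a small residual. A conversion of this kind, with Lipschitz constants as input, is used for nonlinearly coupled saddle problems in [15].

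We strengthen [1, Theorem 2.6] as follows.

| | D-APDB [1] | D-ASB |
|---|---|---|
| Error measure | ergodic suboptimality and infeasibility | KKT residual, which bounds both |
| Error after $K$ rounds | $\mathcal O(1/K)$ | $\mathcal O(1/K)$ and $o(1/K)$ |
| Oracle calls per agent for accuracy $\epsilon$ | $\mathcal O(1/\epsilon)$ | $\mathcal O(1/\sqrt\epsilon)$ |
| Rounds and proximal steps | $\mathcal O(1/\epsilon)$ | $\mathcal O(1/\epsilon)$ |
| Network-wide operations | one per round | none |
| Compact domains, multiplier bounds | required | not required |

To our knowledge, no earlier decentralized method attains these complexities for (1.1) without knowing problem constants. The agents in D-ASB never exchange step sizes, and each decides by itself when to evaluate a gradient.

**Notation.** Norms are Euclidean or spectral. For a closed convex set $C$, we write $\mathcal P_C$, $d_C$ and $N_C$ for the projection, distance and normal cone. The dual cone of $\mathcal K$ is $\mathcal K^*$, and $\mathbf Jg$ is the Jacobian of $g$. We put $D_g(x,y)\triangleq g(x)-g(y)-\mathbf Jg(y)(x-y)$. Thus $D_f\ge0$ for convex $f$, and $D_g\in\mathcal K$ for $\mathcal K$-convex $g$.

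## 2. Assumptions and the Main Results

### 2.1. Assumptions

**Assumption 1.** The graph $(\mathcal N,\mathcal E)$ is undirected and connected. In one *round*, every node sends one vector of $\mathbb R^n$ to its neighbors. Node $i$ knows its degree $d_i$ and the degrees of its neighbors.

For $\mathbf x=[x_i]_{i\in\mathcal N}$, let $\phi(\mathbf x)=\sum_i\phi_i(x_i)$, $f(\mathbf x)=\sum_if_i(x_i)$, $\varphi=\phi+f$, $G(\mathbf x)=[g_i(x_i)]_i$ and $\mathcal K=\prod_i\mathcal K_i$. Consensus is expressed by $A\mathbf x=0$, where

$$(A\mathbf x)_{ij}=\frac{x_i-x_j}{\sqrt{\max\{d_i,d_j\}}},\qquad (i,j)\in\mathcal E,\ i<j.$$

Then $\|A\|^2\le2$. For $z=(\mathbf x,\theta,\lambda)$, the KKT operator is $T=F+B$, with

$$F(z)=\big(\nabla f(\mathbf x)+\mathbf JG(\mathbf x)^\top\theta+A^\top\lambda,\ -G(\mathbf x),\ -A\mathbf x\big),\qquad B(z)=\partial\phi(\mathbf x)\times N_{\mathcal K^*}(\theta)\times\{0\}.$$

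The *KKT residual* is $\operatorname{res}(z)\triangleq\inf\{\|v\|:v\in T(z)\}$.

**Assumption 2.** Each $\phi_i$ is proper, closed and convex. Let $X_i$ be the closure of $\operatorname{dom}\phi_i$. The functions $f_i$ and $g_i$ are differentiable on an open set containing $X_i$, and are respectively convex and $\mathcal K_i$-convex on $X_i$. The maps $\nabla f_i$ and $\mathbf Jg_i$ are Lipschitz on $X_i$, with unknown constants $L_{f_i}$ and $L_{g_i}$.

**Assumption 3.** There is a KKT point $z^*=(\mathbf 1_N\otimes x^*,\theta^*,\lambda^*)$, that is, $0\in T(z^*)$.

The hypotheses of [1, Theorem 2.6] imply these assumptions. Here $X_i$ may be unbounded and $g_i$ need not be Lipschitz, so convex quadratic constraints on all of $\mathbb R^n$ are allowed.

An *oracle call* returns $f_i,\nabla f_i,g_i,\mathbf Jg_i$ at one point. A *proximal step* consists of one proximal map of $\phi_i$, one projection onto $\mathcal K_i^*$, and a fixed number of products with a stored Jacobian.

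### 2.2. Main Results

D-ASB is given in Algorithms 1 and 2. Node $i$ chooses two arbitrary numbers $\ell_i^0,\delta_i>0$. Let $R=\|z^0-z^*\|$, where $z^0$ is the initial point. The following constants appear only in the analysis:

$$\varrho^2=R^2+\sum_i\frac{\delta_i}{\ell_i^0}\big(L_{f_i}+L_{g_i}\|\theta_i^*\|\big),\qquad L_i=L_{f_i}+L_{g_i}\big(\|\theta_i^*\|+4\varrho+\sqrt{\delta_i}\big),\qquad \Gamma^2=R^2+\sum_i\frac{\delta_iL_i}{\ell_i^0},$$

$$C_i=\|\mathbf Jg_i(x^*)\|+12\varrho L_{g_i},\qquad \bar\ell_i=\max\{\ell_i^0,4L_i\},\qquad \Lambda=2+\max_i(L_i+C_i).$$

**Theorem 2.1.** *Let Assumptions 1–3 hold, and let $z^K=(\mathbf x^K,\theta^K,\lambda^K)$ be the latest point reported by D-ASB after $K$ rounds. The following hold for all $K\ge12\Lambda$.*

**(i) KKT residual:** $\operatorname{res}(z^K)\le 2500\,\Gamma/K$.

**(ii) Suboptimality and infeasibility:**

$$|\varphi(\mathbf x^K)-\varphi^*|\le\big(2\varrho+\|(\theta^*,\lambda^*)\|\big)\operatorname{res}(z^K),\qquad \sum_i d_{-\mathcal K_i}^2\big(g_i(x_i^K)\big)+\|A\mathbf x^K\|^2\le\operatorname{res}(z^K)^2 .$$

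**(iii) Local work:** *node $i$ has made at most*

$$\mathcal Q_i(K)\triangleq66\sqrt{\bar\ell_iK}+\frac{12\Gamma^2}{\delta_i}\log_2(2K)+3\log_2^2(2K)$$

*oracle calls and at most $(3+2C_i)K+\mathcal Q_i(K)$ proximal steps.*

*Moreover, $z^K$ converges to a KKT point, and $\operatorname{res}(z^K)=o(1/K)$.*

For $\epsilon\le\Gamma/\Lambda$, a residual of $\epsilon$ is thus reached in $\mathcal O(\Gamma/\epsilon)$ rounds. Node $i$ makes $\mathcal O(\sqrt{\bar\ell_i\Gamma/\epsilon})$ oracle calls, plus additive logarithmic terms.

The variant D-ASB+ in Algorithm 3 uses more function values and needs less smoothness.

**Theorem 2.2.** *Let Assumptions 1–3 hold, except that $\nabla f_i$ and $\mathbf Jg_i$ need only be Lipschitz on bounded subsets of $X_i$. For all large $K$, the points reported by D-ASB+ satisfy (i) and (ii) with $\Gamma=\varrho=R$. They converge to a KKT point, and $\operatorname{res}(z^K)=o(1/K)$. In $K$ rounds, each node evaluates $\mathcal O(\sqrt K)$ gradients and Jacobians, and uses $\mathcal O(K)$ function values and proximal steps.*

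Both theorems are proved in Section 6.

---

**Algorithm 1 (D-ASB).** Choose $x_i^0\in\operatorname{dom}\phi_i$ and $\theta_i^0\in\mathbb R^{m_i}$. Set $z\gets z^0=(\mathbf x^0,\theta^0,0)$, $\ell_i\gets\ell_i^0$ and $\tau_i\gets1$. For *epochs* $S=0,1,2,\dots$:

1. Set $z_0\gets z$ and $c_0\gets z$.
2. For $s=0,\dots,S$, set $z_{s+1}\gets\mathrm{Stage}(z_s,c_s,2^{S-s},\{16^{-s}\delta_i\}_i)$ and $c_{s+1}\gets(c_s+z_{s+1})/2$.
3. Set $z\gets z_{S+1}$ and $h\gets2^{-S}$. Report $(I+hB)^{-1}(z-hF(z))$.

---

**Algorithm 2 ($\mathrm{Stage}(z^{\rm in},c,M,\{\kappa_i\}_i)$).** Write $c=(c^x,c^\theta,c^\lambda)$ and $\mu=45/M$. The values $\ell_i,\tau_i$ carry over between stages.

Set $(\mathbf x,\theta,\lambda)\gets z^{\rm in}$. Node $i$ sets $u_i,\bar x_i,\xi_i\gets x_i$ and $W_i\gets0$, sets its clock to $t=0$, and sends $\xi_i$. For $k=1,\dots,M$:

**1.** Set $\tilde\lambda\gets(3\lambda+\mu c^\lambda+A\xi)/(3+\mu)$, and record $\tilde\lambda(\cdot)=\tilde\lambda$ on $(k-1,k]$.

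**2.** Each node $i$ sets $p=(A^\top\tilde\lambda)_i$ and repeats (a)–(d) while $t<k$. The index $i$ is omitted.

**(a) Open a block, if none is open.** Let $a>0$ solve $\ell a^2=W+a$. Set $t_0\gets t$, $q\gets0$ and $y\gets(W\bar x+au)/(W+a)$. Call the oracle at $y$. Put $J=\mathbf Jg(y)$ and $g_y(\cdot)=g(y)+J(\cdot-y)$.

**(b) Compute a step.**

$$\tilde\theta\gets\mathcal P_{\mathcal K^*}\Big(\frac{3\theta+\tau(\mu c^\theta+g_y(x))}{3+\tau\mu}\Big),$$

$$\tilde x\gets\arg\min_w\ \phi(w)+\langle\nabla f(y)+J^\top\tilde\theta+p,w\rangle+\frac\mu2\|w-c^x\|^2+\frac{\|w-x\|^2}{2\tau}+\frac{\|w-\xi\|^2}{2}+\frac{\|w-u\|^2}{2a}.$$

If $\tau\|J(\tilde x-x)\|>\|\tilde x-x\|$, halve $\tau$ and repeat (b).

**(c) Advance.** Put $\theta'=\tilde\theta+\frac\tau3J(\tilde x-x)$ and

$$\Delta=\min\big\{\tau,\ k-t,\ t_0+a-t,\ a(\kappa-q)/\|\tilde x-u\|^2\big\},$$

where the last entry is $+\infty$ if $\tilde x=u$. Record $(\tilde x(\cdot),\tilde\theta(\cdot))=(\tilde x,\tilde\theta)$ on $(t,t+\Delta]$. Set

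$$(x,\theta)\gets\big(1-\tfrac\Delta\tau\big)(x,\theta)+\tfrac\Delta\tau(\tilde x,\theta'),\qquad q\gets q+\tfrac\Delta a\|\tilde x-u\|^2,\qquad t\gets t+\Delta .$$

**(d) Close the block, if $t=t_0+a$, $q=\kappa$ or $t=M$.** Let $\omega=(t-t_0)/a$, and let $\bar u$ be the mean of $\tilde x(\cdot)$ on $(t_0,t]$. Put

$$y'=\frac{W\bar x+a\bar u}{W+a},\qquad e_f=\omega(W+a)D_f(y',y),\qquad e_g=\omega(W+a)D_g(y',y).$$

Set $u\gets(1-\omega)u+\omega\bar u$, then $\bar x\gets(W\bar x+\omega a\bar u)/(W+\omega a)$, then $W\gets W+\omega a$. Test whether

$$e_f+|\langle\theta,e_g\rangle|+\tfrac16\|e_g\|^2\le q/4. \tag{2.1}$$

If so, the block *passes*, and $\theta\gets\theta+e_g/3$. Otherwise it *fails*, and $\ell\gets2\ell$, $W\gets0$.

**3.** Each node sends $\xi_i'=\int_{k-1}^k\tilde x_i(t)\,dt$. Set $\lambda\gets\tilde\lambda+A(\xi'-\xi)/3$ and then $\xi\gets\xi'$.

**Output,** after the $M$ iterations, with $\tilde z=(\tilde{\mathbf x},\tilde\theta,\tilde\lambda)$:

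$$z^{\rm out}=\frac1{48}\Big[(\mathbf x+u+\xi,\ 3\theta,\ 3\lambda)+\mu\int_0^M\tilde z(t)\,dt\Big].$$

---

**Algorithm 3 (D-ASB+).** Run D-ASB, but perform each advance (c) tentatively and evaluate (2.1) as though the block ended there. If (2.1) holds, keep the step. Otherwise discard it and close the block as it stood before that step; this block is either empty or known to pass. Then set $\ell\gets2\ell$ and $W\gets0$.

---

## 3. Motivation and Design of the Proposed Algorithms

### 3.1. Preliminaries

A stage approximates the zero of $T+\mu(\cdot-c)$. An epoch chains stages by the recursive regularization of [12, 13, 14]. Inside a stage, $f_i$ and $g_i$ are replaced by linearizations at a Nesterov-type point $y$, as in [5, 7]. Transmitting averages of local steps comes from communication sliding [16], and block updates at different rates are studied in [17]. The multiplier updates are predictor–corrector steps of the kind introduced in [18].

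### 3.2. Removing coordination, multiplier bounds and compactness

In D-APDB, the step sizes determine the weights in the potential function, and all agents must shrink them together. Here all agents cover the same time interval $[0,M]$, and each divides it into steps and blocks as finely as its own data require. The potential has fixed weights, so no agreement on step sizes is needed.

Linearizing $g_i$ causes an error $\langle\hat\theta_i,e_g\rangle$, where the multiplier $\hat\theta_i$ is unknown. The correction $\theta\gets\theta+e_g/3$ cancels the dependence on $\hat\theta_i$. What remains is the computable test (2.1).

A failed block cannot be undone, because the neighbors have already used its messages. As in [1], finitely many failures are charged to an additive constant. The cap $q\le\kappa$ bounds the cost of each failure and so replaces compactness.

### 3.3. Distributed implementation

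Both endpoints of an edge store its components of $\lambda$ and $c^\lambda$, and they compute identical updates. All integrals are running weighted sums. All primal points, including $y$ and $y'$, are convex combinations of points of $\operatorname{dom}\phi_i$.

A stage uses $M+1$ rounds. A report uses one round, one oracle call and one proximal step. Epoch $S$ therefore takes $2^{S+1}+S+1\le3\cdot2^S$ rounds. If $S$ is the last epoch completed within $K$ rounds, then

$$2^{S+1}\le K<12\cdot2^S. \tag{3.1}$$

## 4. Preliminary Technical Results

We begin with standard facts about $T$.

**Lemma 4.1.** *(a) $T$ is monotone and has a closed graph.*

*(b) For every $c$ and $\mu>0$, there is $\hat z$ with $\mu(c-\hat z)\in T(\hat z)$.*

*(c) If $v\in T(z)$, then $d^2_{-\mathcal K}(G(\mathbf x))+\|A\mathbf x\|^2\le\|v\|^2$ and $|\varphi(\mathbf x)-\varphi^*|\le(\|z-z^*\|+\|(\theta^*,\lambda^*)\|)\|v\|$.*

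*Proof.* (a) The operator $B$ is maximal monotone, and $F$ is continuous on the closure of its domain. On that domain,

$$\langle F(z)-F(z'),z-z'\rangle=D_f(\mathbf x,\mathbf x')+D_f(\mathbf x',\mathbf x)+\langle\theta,D_G(\mathbf x',\mathbf x)\rangle+\langle\theta',D_G(\mathbf x,\mathbf x')\rangle\ge0 .$$

(b) Put $\theta(\mathbf x)=\mathcal P_{\mathcal K^*}(c^\theta+G(\mathbf x)/\mu)$ and $\lambda(\mathbf x)=c^\lambda+A\mathbf x/\mu$. The function

$$\varphi(\mathbf x)+\tfrac\mu2\big(\|\mathbf x-c^x\|^2+\|\theta(\mathbf x)\|^2+\|\lambda(\mathbf x)\|^2\big)$$

is proper, closed and coercive, so it has a minimizer $\hat{\mathbf x}$. The gradient of $\frac12\|\mathcal P_{\mathcal K^*}(\cdot)\|^2$ is $\mathcal P_{\mathcal K^*}$. The first-order condition therefore gives the claim for $\hat z=(\hat{\mathbf x},\theta(\hat{\mathbf x}),\lambda(\hat{\mathbf x}))$.

(c) We have $A\mathbf x=-v^\lambda$ and $G(\mathbf x)+v^\theta\in N_{\mathcal K^*}(\theta)=(-\mathcal K)\cap\theta^\perp$. This proves the first bound. Next, $v^x$ is a subgradient of $\varphi+\langle\theta,G\rangle+\langle\lambda,A\,\cdot\rangle$ at $\mathbf x$, and this function is at most $\varphi^*$ at $\mathbf x^*=\mathbf 1_N\otimes x^*$. Hence $\varphi(\mathbf x)-\varphi^*\le\langle v,(\mathbf x-\mathbf x^*,\theta,\lambda)\rangle$. Finally, since $z^*$ is a KKT point,

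$$\varphi(\mathbf x)-\varphi^*\ge-\langle\theta^*,G(\mathbf x)\rangle-\langle\lambda^*,A\mathbf x\rangle\ge\langle\theta^*,v^\theta\rangle+\langle\lambda^*,v^\lambda\rangle.\qquad\square$$

For the rest of this section, fix a stage and a pair $(\hat z,\hat v)$ with $\hat v\in T(\hat z)$. Write $[z]_i=(x_i,\theta_i)$. Let $Q_i$ be the sum of $q$ over the blocks that node $i$ has closed in this stage. Define the potentials

$$P_i=\|x_i-\hat x_i\|^2+\|u_i-\hat x_i\|^2+3\|\theta_i-\hat\theta_i\|^2+\tfrac12Q_i,\qquad P_0=\|\xi-\hat{\mathbf x}\|^2+3\|\lambda-\hat\lambda\|^2 .$$

Their initial values sum to $3\|z^{\rm in}-\hat z\|^2$. Define also the functions of time

$$I_i=2\big\langle[\hat v+\mu(\tilde z-c)]_i,[\tilde z-\hat z]_i\big\rangle+2\big\langle(A^\top(\tilde\lambda-\hat\lambda))_i+\tilde x_i-\xi_i,\ \tilde x_i-\hat x_i\big\rangle,$$

$$I_0=2\langle\xi-\tilde{\mathbf x},\tilde{\mathbf x}-\hat{\mathbf x}\rangle+2\langle-A\tilde{\mathbf x}+\mu(\tilde\lambda-c^\lambda),\tilde\lambda-\hat\lambda\rangle .$$

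On $(k-1,k]$, $\xi$ denotes the value used in (b) during iteration $k$. Since $\hat v^\lambda=-A\hat{\mathbf x}$,

$$I_0+\sum_iI_i=2\langle\hat v+\mu(\tilde z-c),\tilde z-\hat z\rangle\ge\mu\|\tilde z-\hat z\|^2-\mu\|c-\hat z-\hat v/\mu\|^2. \tag{4.1}$$

We will repeatedly use the identity

$$2\langle w_1-w_2,w_3-w_4\rangle=\|w_1-w_4\|^2-\|w_2-w_4\|^2+\|w_2-w_3\|^2-\|w_1-w_3\|^2. \tag{4.2}$$

**Lemma 4.2 (One node).** *Let $t$ be the end of a step of node $i$. Suppose the current block is closed at $t$ as in (d), whether or not closing is due. This last block may be declared failed even if (2.1) holds. Let $P_i(t)$ be the resulting potential. Then*

$$P_i(t)+\int_0^tI_i\le P_i(0)+\Xi_i(t),\qquad \Xi_i(t)\triangleq\big(L_{f_i}+L_{g_i}\|\hat\theta_i\|\big)\kappa_i\sum\frac1\ell .$$

*The sum runs over the failed blocks of node $i$ in this stage up to $t$, and $\ell$ is the value used during the block.*

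*Proof.* We omit the index $i$. By the optimality conditions in (b) and the definition of $\theta'$, there are $b^x\in\partial\phi(\tilde x)$ and $b^\theta\in N_{\mathcal K^*}(\tilde\theta)$ such that

$$\begin{aligned}
b^x+\nabla f(y)+J^\top\tilde\theta+p+\mu(\tilde x-c^x)+\tilde x-\xi&=\tfrac1\tau(x-\tilde x)+\tfrac1a(u-\tilde x),\\
b^\theta-g_y(\tilde x)+\mu(\tilde\theta-c^\theta)&=\tfrac3\tau(\theta-\theta').
\end{aligned}\tag{4.3}$$

Let $\psi=f+\langle\hat\theta,g\rangle$ and $\Psi=D_\psi(\cdot,\hat x)$. Since $\hat\theta\in\mathcal K^*$, the function $\Psi$ is convex and nonnegative. Let $\Psi_y(\cdot)=\Psi(y)+\langle\nabla\Psi(y),\cdot-y\rangle$. Using $g_y(\tilde x)-g(\hat x)=J(\tilde x-\hat x)-D_g(\hat x,y)$, we obtain

$$\begin{aligned}
&\langle\nabla f(y)+J^\top\tilde\theta-\nabla\psi(\hat x),\tilde x-\hat x\rangle-\langle g_y(\tilde x)-g(\hat x),\tilde\theta-\hat\theta\rangle\\
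&\qquad=\langle\nabla\Psi(y),\tilde x-\hat x\rangle+\langle D_g(\hat x,y),\tilde\theta-\hat\theta\rangle\ \ge\ \langle\nabla\Psi(y),\tilde x-\hat x\rangle-D_\psi(\hat x,y)=\Psi_y(\tilde x).
\end{aligned}$$

The inequality uses $\langle D_g,\tilde\theta\rangle\ge0$ and $D_f\ge0$. The last equality uses $D_\psi=D_\Psi$ and $\Psi(\hat x)=0$. Substitute (4.3) into $I_i$, and apply this bound together with the monotonicity of $\partial\phi$ and $N_{\mathcal K^*}$. This gives

$$I_i\le\frac2\tau\Big[\langle x-\tilde x,\tilde x-\hat x\rangle+3\langle\theta-\theta',\tilde\theta-\hat\theta\rangle\Big]+\frac2a\langle u-\tilde x,\tilde x-\hat x\rangle-2\Psi_y(\tilde x). \tag{4.4}$$

We integrate the three terms separately.

*First term.* The test in (b) ensures $3\|\theta'-\tilde\theta\|^2\le\|\tilde x-x\|^2$. By (4.2), the integral over one step is at most

$$\frac\Delta\tau\Big[\|x-\hat x\|^2+3\|\theta-\hat\theta\|^2-\|\tilde x-\hat x\|^2-3\|\theta'-\hat\theta\|^2\Big].$$

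Since $\Delta\le\tau$, convexity bounds this by the decrease of $\|x-\hat x\|^2+3\|\theta-\hat\theta\|^2$ in (c).

*Second term.* A superscript $+$ denotes a value computed in (d) before any reset. By (4.2) and Jensen's inequality, the integral over one block is at most

$$\omega\|u-\hat x\|^2-\omega\|\bar u-\hat x\|^2-q\le\|u-\hat x\|^2-\|u^+-\hat x\|^2-q .$$

*Third term.* We have $W^+=(1-\omega)W+\omega(W+a)$ and $W^+\bar x^+=(1-\omega)W\bar x+\omega(W+a)y'$. Hence, over one block,

$$\begin{aligned}
\int\Psi_y(\tilde x)&=\omega\big[(W+a)\Psi_y(y')-W\Psi_y(\bar x)\big]\\
&\ge\omega\big[(W+a)\Psi(y')-W\Psi(\bar x)\big]-e_f-\langle\hat\theta,e_g\rangle\\
&\ge W^+\Psi(\bar x^+)-W\Psi(\bar x)-e_f-\langle\hat\theta,e_g\rangle .
\end{aligned}$$

The weight $W$ starts at zero, and $\Psi\ge0$. The terms involving $\Psi$ therefore have a nonnegative sum over the blocks, whatever resets occur. So the third term of (4.4) contributes at most the sum of $2e_f+2\langle\hat\theta,e_g\rangle$ over the blocks.

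For a block that passes, this contribution and the change in potential caused by correcting $\theta$ add up to

$$2e_f+2\langle\hat\theta,e_g\rangle+3\|\theta+\tfrac13e_g-\hat\theta\|^2-3\|\theta-\hat\theta\|^2=2e_f+2\langle\theta,e_g\rangle+\tfrac13\|e_g\|^2\le q/2 .$$

For any block, $y'-y=a(\bar u-u)/(W+a)$ and $\omega\|\bar u-u\|^2\le q$. Since $\ell a^2=W+a$, it follows that

$$e_f\le\frac{L_fq}{2\ell},\qquad\|e_g\|\le\frac{L_gq}{2\ell}. \tag{4.5}$$

A failed block therefore contributes at most $(L_f+L_g\|\hat\theta\|)\kappa/\ell$. Summing over steps and blocks proves the lemma. $\square$

**Lemma 4.3 (The network).** *At every time $t$ reached by all nodes, $\int_0^tI_0\le P_0(0)$. At integer times, $P_0(k)+\int_0^kI_0\le P_0(0)$.*

*Proof.* Let $t\in(k-1,k]$, and let $\xi,\lambda$ be the values at time $k-1$. Let $\xi'$ be the mean of $\tilde{\mathbf x}(\cdot)$ on $(k-1,t]$, and put $\lambda'=\tilde\lambda+A(\xi'-\xi)/3$. Then

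$$-A\xi'+\mu(\tilde\lambda-c^\lambda)=3(\lambda-\lambda'),\qquad 3\|\lambda'-\tilde\lambda\|^2\le\|\xi'-\xi\|^2 .$$

Since $I_0$ is concave in $\tilde{\mathbf x}$, Jensen's inequality and (4.2) give

$$\int_{k-1}^tI_0\le(t-k+1)\Big[P_0(k-1)-\|\xi'-\hat{\mathbf x}\|^2-3\|\lambda'-\hat\lambda\|^2\Big].$$

The right side is at most $P_0(k-1)$, and it equals $P_0(k-1)-P_0(k)$ when $t=k$. Summing over the iterations proves both claims. $\square$

**Lemma 4.4 (One stage).** *If the stage is completed, then*

$$48\|z^{\rm out}-\hat z\|^2+\frac12\sum_iQ_i\le3\|z^{\rm in}-\hat z\|^2+45\|c-\hat z-\hat v/\mu\|^2+\sum_i\Xi_i(M), \tag{4.6}$$

*where $\Xi_i(M)$ counts only the blocks that actually fail.*

*Proof.* Add Lemmas 4.2 and 4.3 at $t=M$, and use (4.1) with $\mu M=45$. Then apply Jensen's inequality to the definition of $z^{\rm out}$. $\square$

## 5. Parameter Choices

We now show that the parameters found by backtracking stay bounded, so that D-ASB is well defined.

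**Theorem 5.1.** *Under Assumptions 1–3, every stage ends after finitely many steps. Throughout the run, $\ell_i\le\bar\ell_i$ and $\tau_i\ge1/(1+2C_i)$. In every epoch,*

$$\max\{\|z_s-z^*\|^2,\|c_s-z^*\|^2\}\le R^2+\tfrac1{24}(\varrho^2-R^2)\le\varrho^2 . \tag{5.1}$$

*Proof.* We use Section 4 with $(\hat z,\hat v)=(z^*,0)$. The value $\ell_j$ doubles after each failure. Over all failed blocks of node $j$ up to any moment, including a last block that is merely declared failed, we thus have

$$\sum1/\ell\le2/\ell_j^0. \tag{5.2}$$

Since $\kappa_j\le\delta_j$, the terms $\Xi_j$ of all nodes and stages sum to at most $2(\varrho^2-R^2)$.

We argue by induction over the stages. Let $\Xi^-$ be the sum of the terms $\Xi_j(M)$ from earlier stages. The induction hypothesis is that $\|z^{\rm in}-z^*\|^2$ and $\|c-z^*\|^2$ are at most $R^2+\Xi^-/48$.

*The potentials.* Let $t$ be the end of a step of node $i$, and suppose that all other nodes have reached $t$. Declare the last block failed in each use of Lemma 4.2; then $\Xi_j$ is nondecreasing in time. The function $I_j$ is constant on each step, and $P_j\ge0$. Linear interpolation in Lemma 4.2 therefore gives $\int_0^tI_j\le P_j(0)+\Xi_j(t_j)$, where $t_j\ge t$ is the first step end of node $j$ at or after $t$. Combining this with Lemma 4.3 and (4.1), we get

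$$P_i(t)\le48R^2+\Xi^-+\sum_j\Xi_j(t_j)\le48\varrho^2 . \tag{5.3}$$

Consequently $\|u_i-x^*\|\le7\varrho$ and $Q_i\le96\varrho^2$. The multiplier used in (2.1) satisfies $\|\theta_i-\theta_i^*\|\le4\varrho$.

*The bound on $\ell_i$.* Suppose $\ell\ge2L_i$. Then (4.5) gives $\|e_g\|\le\sqrt{\delta_i}$, and the left side of (2.1) is at most

$$e_f+\big(\|\theta_i^*\|+4\varrho+\sqrt{\delta_i}\big)\|e_g\|\le\frac{L_iq}{2\ell}\le\frac q4 .$$

So $\ell_i$ is doubled only when $\ell_i<2L_i$.

*The bound on $\tau_i$.* When a block opens, index by $r$ the blocks closed since $W$ was last zero. Then $W=\sum_r\omega_ra_r$ and $W\bar x=\sum_r\omega_ra_r\bar u_r$. These blocks used the current value of $\ell$, so $a_r\le a$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_r\omega_ra_r(\bar u_r-u_r)\Big\|\le\sqrt{aWQ_i}\le\tfrac12(W+a)\sqrt{Q_i}.$$

Hence $\|y-x^*\|\le7\varrho+\frac12\sqrt{96}\,\varrho\le12\varrho$, and $\|J\|\le C_i$. So $\tau_i$ is halved only when $\tau_iC_i>1$.

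*Termination.* Each search in (b) is finite, and each step has $\Delta>0$. Suppose that some nodes take infinitely many steps within one iteration $k$. Among them, choose a node $i$ whose clock has the smallest limit. All other nodes reach each of its step ends, so the bounds above hold at all its steps.

Each of these steps has length $\tau\ge1/(1+2C_i)$, ends at time $k$, or closes a block. Each closed block has length $a\ge1/\bar\ell_i$, adds $\kappa_i$ to $Q_i$, or ends at time $M$. Time and $Q_i$ are bounded, so there are only finitely many steps, a contradiction.

Finally, (4.6) carries the induction hypothesis over to $z^{\rm out}$, and convexity carries it over to the next center. This proves (5.1). $\square$

## 6. Convergence Guarantees and the Proof of the Main Results

Let $Z=\{z:\mathbf x\in\operatorname{dom}\phi,\ \|z-z^*\|\le2\varrho\}$. On $Z$ we have $L_{f_i}+L_{g_i}\|\theta_i\|\le L_i$ and $\|\mathbf Jg_i(x_i)\|\le C_i$. Since $\|A\|\le\sqrt2$, the map $F$ is $\Lambda$-Lipschitz on $Z$.

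**Lemma 6.1 (One epoch).** *Consider epoch $S$, and let $h=2^{-S}$. For a KKT point $z'$, define*

$$\gamma^2=\|z_0-z'\|^2+\frac13\sum_i\delta_iL_i\sum\frac1\ell,$$

*where the inner sum runs over the failed blocks of node $i$ in this epoch.*

*(a) Node $i$ closes at most $6\gamma^2/\delta_i$ blocks with $q=\kappa_i$ in this epoch.*

*(b) If $h\Lambda\le1$, the reported point $z^{\rm rep}$ lies in $Z$ and satisfies*

$$\operatorname{res}(z^{\rm rep})\le204\,h\gamma,\qquad\|z^{\rm rep}-z_{S+1}\|\le69\,h^2\gamma .$$

*(c) If $z'=z^*$, then $\gamma\le\Gamma$.*

*Proof.* Stage $s$ uses $\mu_s=45\cdot2^sh$. By Lemma 4.1(b), there is $\hat z_s$ with $v_s\triangleq\mu_s(c_s-\hat z_s)\in T(\hat z_s)$. Put $\hat z_{-1}=z'$, $v_{-1}=0$, $\mu_{-1}=0$ and $r_s=\|z_s-\hat z_{s-1}\|$. The update of the centers gives

$$(v_s-v_{s-1})+\mu_s(\hat z_s-\hat z_{s-1})=(\mu_s-\mu_{s-1})(z_s-\hat z_{s-1}).$$

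By monotonicity, the two terms on the left have a nonnegative inner product. Squaring gives the first inequality in (6.1). Taking the inner product with $\hat z_s-\hat z_{s-1}$ shows that $\|\hat z_s-\hat z_{s-1}\|^2\le\langle z_s-\hat z_{s-1},\hat z_s-\hat z_{s-1}\rangle$, which gives the second:

$$\|v_s-v_{s-1}\|\le(\mu_s-\mu_{s-1})r_s,\qquad\|z_s-\hat z_s\|\le r_s . \tag{6.1}$$

Monotonicity and (5.1) also give $\|\hat z_s-z^*\|\le\|c_s-z^*\|\le\varrho$. For the pair $(\hat z_s,v_s)$, the factor $L_{f_i}+L_{g_i}\|\hat\theta_i\|$ in $\Xi_i$ is therefore at most $L_i$.

Apply (4.6) to this pair, for which the middle term on the right vanishes, and multiply by $16^s/3$. Writing $Q_{i,s}$ for $Q_i$ in stage $s$, we obtain

$$16^{s+1}r_{s+1}^2+\frac{16^s}6\sum_iQ_{i,s}\le16^sr_s^2+\frac13\sum_i\delta_iL_i\sum_{\text{failed in stage }s}\frac1\ell .$$

Summing over $s$ yields

$$r_s\le4^{-s}\gamma\quad(0\le s\le S+1),\qquad\sum_{s=0}^S16^sQ_{i,s}\le6\gamma^2. \tag{6.2}$$

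(a) Each block with $q=\kappa_i=16^{-s}\delta_i$ contributes $\delta_i$ to the last sum.

(b) By (6.1) and (6.2), $\|v_S\|\le\frac32\mu_0\gamma=67.5\,h\gamma$. Write $z=z_{S+1}$ and $\hat z=\hat z_S$, so that $\|z-\hat z\|\le h^2\gamma/4$. The resolvent of $B$ is nonexpansive, and $z^*=(I+hB)^{-1}(z^*-hF(z^*))$. Hence $\|z^{\rm rep}-z^*\|\le(1+h\Lambda)\varrho\le2\varrho$, and $z^{\rm rep}\in Z$.

Let $b=(z-z^{\rm rep})/h-F(z)\in B(z^{\rm rep})$ and $\hat b=v_S-F(\hat z)\in B(\hat z)$. Then

$$\frac{z^{\rm rep}-\hat z}h+(b-\hat b)=\frac{z-\hat z}h-F(z)+F(\hat z)-v_S .$$

The right side has norm at most $68h\gamma$. Since $B$ is monotone, so does each of the two terms on the left. This gives the bound on $\|z^{\rm rep}-z\|$. It also gives

$$\|F(z^{\rm rep})+b\|\le\|v_S\|+\|b-\hat b\|+\Lambda\|z^{\rm rep}-\hat z\|\le204\,h\gamma .$$

(c) By (5.1), (5.2) and $\varrho\le\Gamma$, we have $\gamma^2\le R^2+(\frac1{24}+\frac23)(\Gamma^2-R^2)\le\Gamma^2$. $\square$

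**Proof of Theorem 2.1.** We treat the rates, the local work and the limit in turn.

*Rates.* Let $S$ be as in (3.1). For $K\ge12\Lambda$ we have $h=2^{-S}<12/K\le1/\Lambda$. Lemma 6.1(b) and (c) give (i). Since $z^K\in Z$, Lemma 4.1(c) gives (ii).

*Local work.* A block of full length $a$ increases $\sqrt W$ by at least $a/(2\sqrt{W+a})=1/(2\sqrt\ell)$. Split a stage into the intervals on which $\ell$ is constant. An interval of length $M'$ contains at most $2\sqrt{\ell M'}$ full blocks. The distinct values of $\ell$ sum to at most $2\bar\ell_i$. By the Cauchy–Schwarz inequality, the stage contains at most $2\sqrt{2\bar\ell_iM}$ full blocks.

By (3.1), every epoch $S'$ begun by round $K$ satisfies $2^{S'}\le K$. There are at most $E=\log_2(2K)$ such epochs, and they contain at most $E(E+1)/2$ stages. The sum of $\sqrt M$ over these stages is at most $(1-2^{-1/2})^{-2}\sqrt K$. With Lemma 6.1(a), the number of blocks of node $i$ is at most

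$$33\sqrt{\bar\ell_iK}+6\Gamma^2E/\delta_i+E(E+1)/2 .$$

Each block uses two oracle calls and each report uses one. The total is at most $\mathcal Q_i(K)$.

The clock advances by at most $K$ in total. So at most $(1+2C_i)K$ steps have $\Delta=\tau$, and at most $K$ steps end at an integer time. Every other step closes a block. At most $\log_2(1+2C_i)\le K$ trials are rejected in (b). Blocks and reports together number at most $\mathcal Q_i(K)$. This proves (iii).

*The limit.* By Theorem 5.1, only finitely many blocks fail. In any later stage, (4.6) with $\hat v=0$ shows that every KKT point $z'$ satisfies

$$\|z^{\rm out}-z'\|\le\max\{\|z^{\rm in}-z'\|,\|c-z'\|\}.$$

Let $z^{(S)}$ be the starting point of epoch $S$. It follows that $\|z^{(S)}-z'\|$ is eventually nonincreasing.

By (5.1), the sequence $z^{(S)}$ has a cluster point $z^\infty$. By Lemma 6.1(b) and (c), $z^\infty$ is also a cluster point of the reported points, whose residuals tend to zero. The graph of $T$ is closed, so $z^\infty$ is a KKT point. Taking $z'=z^\infty$ gives $z^{(S)}\to z^\infty$, and hence $z^K\to z^\infty$.

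Finally, apply Lemma 6.1(b) with $z'=z^\infty$. For large $K$, epoch $S$ has no failed blocks, so

$$K\operatorname{res}(z^K)\le2500\,\|z^{(S)}-z^\infty\|\longrightarrow0.\qquad\square$$

**Proof of Theorem 2.2.** The proof of Lemma 4.2 allows blocks to close at any step end and $W$ to be reset at any closing. It uses Lipschitz continuity only for failed blocks. In D-ASB+, a block closed at the end of any kept step passes. Lemmas 4.2 and 4.4 therefore hold with $\Xi_i=0$.

Repeat the derivation of (5.3), now without declaring any block failed. It gives $P_i\le48R^2$ at step ends and $P_0\le48R^2$ at integer times. As before, all $z_s$ and $c_s$ lie within distance $R$ of $z^*$, and $\|y-x^*\|\le12R$. By (2.1), the multipliers before and after a correction differ by at most $\sqrt{\delta_i}$.

Hence $x,u,\xi,\theta,p,\nabla f(y),g(y)$ and $J$ are bounded uniformly over the run, independently of $\ell$. Since $\tau\le1$, so is every trial $\tilde\theta$. The quadratic terms defining $\tilde x$ have total weight at least one, and their center $\bar w$ is a convex combination of $c^x,x,\xi,u$. For a fixed $b^*\in\partial\phi_i(x^*)$, monotonicity gives

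$$\|\tilde x-x^*\|\le\|\bar w-x^*\|+\|\nabla f(y)+J^\top\tilde\theta+p+b^*\| .$$

All trial points $y'$ and trial multipliers, kept or discarded, therefore lie in a fixed bounded set. On that set, (4.5) holds with local Lipschitz constants. Thus (2.1) holds once $\ell_i$ exceeds a fixed number.

The same estimate, applied to the fixed data at a single time, excludes infinitely many consecutive discards. The termination argument of Theorem 5.1 then applies to the kept steps. Hence all stages are finite, only finitely many steps are discarded in the whole run, and $\ell_i$ and $1/\tau_i$ stay bounded.

Now take $\varrho=\Gamma=R$, and let $\Lambda\ge2$ be a Lipschitz constant of $F$ on $Z$. Lemma 6.1 holds with $\gamma=\|z_0-z'\|$, and the proof of Theorem 2.1 applies with finitely many additional blocks and trials. Derivatives are evaluated only when a block opens or a point is reported. Each tentative step needs one further value of $f_i$ and $g_i$. $\square$

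## 7. Worst-Case Examples

Classical chain constructions [19, 20] show that both orders in Theorem 2.1 are optimal. We include the short arguments for the KKT residual.

Call a method *zero-respecting* if every primal vector that a node queries, sends or reports is supported on that node's active coordinates. These are the coordinates in the supports of its initial point, its past gradients and proximal points, and the vectors it has received. D-ASB is zero-respecting on the instances below.

**Proposition 7.1.** *Let $K,\mathcal Q\ge1$ be integers, and let $L>0$.*

*(a) There is an instance with $N=2$ and $\Gamma=R>0$ on which every zero-respecting method has residual at least $R/(\sqrt2(K+2))$ after $K$ rounds.*

*(b) There is an instance with $N=1$, $L_{f_1}=L$ and $R>0$ on which every zero-respecting method has residual at least $LR/(4(\mathcal Q+1)^2)$ after $\mathcal Q$ oracle calls.*

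*Proof.* Both instances have no functional constraints. Write $x(j)$ for coordinate $j$, and set $x(0)\triangleq1$.

(a) Let $n=K+2$ and $f_1=f_2=0$. Let $\phi_1$ be the indicator of the equations $x(j)=x(j-1)$ for odd $j$, and let $\phi_2$ be the indicator of those for even $j$. Start from $x_1^0=(1,0,\dots,0)$ and $x_2^0=0$. The choice $x^*=\mathbf 1_n$, $\lambda^*=0$ gives a KKT point with $R\le\sqrt{2n}$.

Each round increases the largest active coordinate by at most one. After $K$ rounds, coordinate $n$ is therefore zero at both nodes. If the residual is finite, each node satisfies its own equations. Following the chain from $x_1(1)=1$ to coordinate $n$ gives

$$1\le\sum_j|x_1(j)-x_2(j)|\le\sqrt n\,\|A\mathbf x\| .$$

So the residual is at least $1/\sqrt n\ge R/(\sqrt2n)$.

(b) Let $n=\mathcal Q+1$, $\phi_1=0$, $x^0=0$ and $f_1(x)=\frac L8\sum_{j=1}^n(x(j)-x(j-1))^2$. Then $R=\sqrt n$. After $\mathcal Q$ calls we have $x(n)=0$, and summation by parts gives $\sum_jj\,\partial_jf_1(x)=-L/4$. Hence $\|\nabla f_1(x)\|\ge L/(4n^{3/2})=LR/(4n^2)$. $\square$

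These instances depend on the budget, so they are consistent with the $o(1/K)$ rate on each fixed instance.

## 8. Conclusion

Problem (1.1) can be solved to KKT accuracy $\epsilon$ with $\mathcal O(1/\epsilon)$ rounds between neighbors and $\mathcal O(1/\sqrt\epsilon)$ oracle calls per agent. The agents need no Lipschitz constants, multiplier bounds or compact domains, and they do not coordinate their step sizes. Under local smoothness the same orders hold for rounds and derivatives, at the cost of $\mathcal O(1/\epsilon)$ function values.

The guarantees concern the points reported at the ends of epochs, and the numerical constants have not been optimized. We have not studied empirical performance, linear rates under stronger assumptions, or rules that allow $\ell_i$ to decrease.
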